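\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\HF}{H_{\calF}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\thesection}{\Roman{section}}

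\title{On Quadratic and Polynomial Lyapunov Functions\\ of Convex Difference Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves that all trajectories of the difference inclusion of a closed convex process converge to the origin if and only if a positive definite quadratic form decreases geometrically along them. No assumption on the domain is needed, and quadratic forms come arbitrarily close to the optimal decay rate. More generally, if the graph of a difference inclusion is a closed convex set containing the origin, then convergence of all trajectories to the origin implies that there is a convex Lyapunov function. There is a polynomial one if the graph is semialgebraic, and a quadratic one if it is polyhedral. The polynomial case rests on a necessary and sufficient moment condition for the existence of a strictly decreasing polynomial. This condition applies to difference and differential inclusions with a compact semialgebraic graph, convex or not.
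\end{abstract}

\section{Introduction}

This paper is about converse Lyapunov theorems for the difference inclusion
\begin{equation}\label{eq:inc}
x_{k+1}\in H(x_k),
\end{equation}
where the set-valued map $H:\R^n\rightrightarrows\R^n$ has a convex graph. Any linear system with convex constraints on its states and inputs can be written in this way. If the constraints are conic, then the graph is a convex cone and $H$ is a convex process \cite{Rockafellar:70}. Convex processes also serve as models of economic growth \cite{MR:77} and as first order approximations of nonlinear inclusions \cite{Smirnov:02}. Their controllability and stabilizability have been characterized when $H$ is strict, that is, nonempty everywhere \cite{AFO:86,Phat:96,Smirnov:02}, and under weaker conditions on the domain \cite{EC:21}.

Lyapunov functions for convex processes were studied by Goebel \cite{Goebel:13}, who proved duality theorems and the existence of convex Lyapunov functions for certain classes of processes. State constraints make a process nonstrict, and then a transition need not belong to any infinite trajectory. Eising and Camlibel \cite{EC:20} showed that, as a consequence, all trajectories may converge to the origin although there is no Lyapunov function in the sense of \cite{Goebel:13}. They proposed to require decrease only on the feasible set, which consists of the initial states of infinite trajectories, and they extended the duality theorems to this notion. Their paper does not address whether a stable process always has such a function, or how complicated the function must be.

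Existing converse theorems answer these questions only in part. General results such as \cite{KT:04} assume uniform stability of a map with nonempty compact values, and produce a smooth function of no particular form. Simple Lyapunov functions are known at two extremes. For linear maps there is a quadratic one. For pointed cones, Perron--Frobenius arguments give a linear one: see \cite[Theorem 9]{KOW:26} for polyhedral processes with bounded values and a pointed feasible set. For nonlinear differential equations, smooth exponentially stable systems have polynomial Lyapunov functions on bounded regions \cite{Peet:09}. Without exponential stability this fails, even locally and for polynomial vector fields \cite{AE:18}.

We show that convexity of the graph forces simple Lyapunov functions to exist. The paper makes three contributions.

First, we extend Lyapunov's theorem from linear maps to all closed convex processes in discrete time. If every trajectory converges to the origin, then there is a strong Lyapunov function in the sense of \cite{EC:20}, and it can be taken to be $x^\top Px$ with $P$ positive definite (Theorem~\ref{thm:main}). The process need not be strict or polyhedral, its values may be unbounded, and its feasible set may contain lines. We also identify the optimal decay rate with a spectral radius. The main step uses trajectories of a dual process to turn any strong Lyapunov function into a quadratic one, with an arbitrarily small loss of rate and a loss of conditioning that is at most linear in $n$ (Theorem~\ref{thm:quad}).

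Second, we treat closed convex graphs that contain the origin but need not be cones. Here convergence can be slower than exponential. Nevertheless, convergence of all trajectories to the origin implies the existence of a convex Lyapunov function, and hence uniform asymptotic stability. If the graph is semialgebraic there is a global polynomial Lyapunov function, and if it is polyhedral there is a quadratic one (Theorem~\ref{thm:convex}).

Third, we characterize the inclusions with a compact semialgebraic graph, convex or not, that have a strictly decreasing polynomial. The only obstruction is that, for every $d$, some finite weighted family of nonzero transitions preserves all moments up to order $d$ (Theorem~\ref{thm:poly}, and Theorem~\ref{thm:ct} for continuous time). In particular, this characterizes the asymptotically stable equilibria of polynomial vector fields that have a local polynomial Lyapunov function. We give no bound on $d$ for general graphs. For convex graphs, $d=2$ suffices.

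Several ingredients come from earlier work. Leizarowitz \cite{Leiz:85,Leiz:94} showed, in continuous time, that trigonometric solutions are the obstruction to convergence for inclusions with convex graph, and Lemma~\ref{lem:twosided} is a discrete-time counterpart of this fact. Our proof combines facial reduction \cite{BW:81} with the factorization used in Rantzer's proof of the Kalman--Yakubovich--Popov lemma \cite{Rantzer:96}. Facial reduction yields a nested family of Matrosov functions \cite{LPPT:05}, and merging such families into one function by nonlinear rescaling is an established technique \cite{MM:09}. Truncated moment conditions are standard in the computation of invariant measures \cite{KHM:21}.

The paper proceeds as follows. Section~\ref{sec:cp} contains preliminaries on convex processes and their bounded trajectories. Section~\ref{sec:lyap} defines Lyapunov functions and motivates our hypotheses by examples. The main results are proved in Sections~\ref{sec:quad} and~\ref{sec:poly}, and Section~\ref{sec:conc} concludes.

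\section{Convex processes}\label{sec:cp}

We write $\norm{\cdot}$ for the Euclidean norm, $\norm{x}_P=\sqrt{x^\top Px}$ for a matrix $P\succ0$, and $\T$ for the complex unit circle. The graph of $H:\R^n\rightrightarrows\R^n$ is $\gr H=\{(x,y)\mid y\in H(x)\}$. Its elements $z=(x,y)$ are called \emph{transitions}, and its two projections are $\dom H$ and $\im H$. We call $H$ \emph{closed}, \emph{compact}, \emph{convex}, \emph{polyhedral} or \emph{semialgebraic} if $\gr H$ is, and a \emph{convex process} if $\gr H$ is a convex cone. Polyhedral sets are understood to be closed and convex. Throughout the paper we assume that
\[ 0\in H(0). \]

A \emph{trajectory} is a sequence that satisfies \eqref{eq:inc} for all $k\geq0$, and a \emph{two-sided trajectory} is one that does so for all $k\in\mathbb{Z}$. As in \cite{EC:20}, $H$ is \emph{strongly stable} if every trajectory converges to $0$. This definition involves no uniformity. The \emph{feasible set} $\calF(H)$ is the set of initial states of trajectories, and we define $\HF$ by
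\[ \gr\HF=\gr H\cap\big(\calF(H)\times\calF(H)\big). \]
Thus $\gr\HF$ consists of the first transitions of trajectories, and $\dom\HF=\calF(H)$. If $H$ is convex, or a convex process, then so is $\HF$.

By a diagonal argument, any uniformly bounded sequence of sequences has a pointwise convergent subsequence. If the distances of their transitions to a closed graph tend to zero, then the limit is a trajectory. We refer to this as \emph{passing to a limit}. It shows that $\calF(H)$ is closed whenever $H$ is closed and the trajectories starting in each bounded set are uniformly bounded.

For a convex process $H$, the \emph{negative dual} $H^-$ and the \emph{minimal linear process} $L_-$ are given by
\[ p\in H^-(q)\iff \ip{p}{x}\geq\ip{q}{y}\ \ \forall(x,y)\in\gr H,\qquad \gr L_-=\gr H\cap(-\gr H). \]
The \emph{spectrum} $\sigma(H)$ consists of the numbers $\lambda\geq0$ such that $\lambda v\in H(v)$ for some nonzero $v\in\R^n$, together with the numbers $\lambda\in\C$ such that the real and imaginary parts of $(v,\lambda v)$ lie in $\gr L_-$ for some nonzero $v\in\C^n$. In both cases the real and imaginary parts of $(\lambda^kv)_{k\geq0}$ are trajectories. We put
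\[ \rho(H)=\sup\{|\lambda| \mid \lambda\in\sigma(H)\}, \]
with $\rho(H)=0$ if the spectrum is empty.

The next definition applies to arbitrary set-valued maps. Let $\calP_d$ be the space of polynomials on $\R^n$ of degree at most $d$ that vanish at $0$. For any function $p$ we write
\[ \Delta p(x,y)=p(x)-p(y). \]

\begin{definition}\label{def:cycle}
The map $H$ has a \emph{neutral mode} if $x\in H(x)$ for some $x\neq0$, or if there are $\lambda\in\T$ and a nonzero $v\in\C^n$ such that $\re(\omega v,\omega\lambda v)\in\gr H$ for all $\omega\in\T$.

A \emph{$d$-cycle} of $H$ is a nonempty finite family of nonzero transitions $z_1,\dots,z_J$, with weights $w_j>0$, such that
\[ \sum_{j=1}^J w_j\,\Delta p(z_j)=0\qquad\forall p\in\calP_d. \]
\end{definition}

A strongly stable map has no neutral mode, because the real and imaginary parts of $\lambda^kv$ cannot both tend to zero. A convex process has a neutral mode if and only if its spectrum meets $\T$. A $d$-cycle is a weighted family of transitions whose starting points and end points have the same moments up to order $d$. For instance, the nonzero transitions of a nonzero periodic trajectory form a $d$-cycle for every $d$.

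\begin{lemma}\label{lem:mode}
If $H$ is convex and has a $2$-cycle, then it has a neutral mode.
\end{lemma}
\begin{proof}
Write $z_j=(x_j,y_j)$ and normalize the weights to have sum $1$. Testing with linear polynomials gives $\sum w_jz_j=(\bar x,\bar x)$ for some $\bar x$. This point lies in $\gr H$, so we are done if $\bar x\neq0$. Otherwise $0$ is a convex combination of the $z_j$ with positive weights, and so lies in the relative interior of their convex hull. Hence $\gr H$ contains a neighborhood of $0$ in the span of the $z_j$.

Let $X$ and $Y$ be the matrices with columns $\sqrt{w_j}\,x_j$ and $\sqrt{w_j}\,y_j$. Testing with quadratic forms gives $XX^\top=YY^\top$. Therefore $Y=XU$ for an orthogonal matrix $U$, and $X\neq0$ because the $z_j$ are nonzero. Since $U$ is diagonalizable over $\C$, it has an eigenvector $u$ with $v:=Xu\neq0$. The eigenvalue $\lambda$ lies in $\T$, and $Yu=\lambda v$. For $\omega\in\T$, the vector
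\[ \re(\omega v,\omega\lambda v)=\big(X\re(\omega u),\,Y\re(\omega u)\big) \]
lies in the span of the $z_j$. If $u$ is scaled to be small enough, all these vectors lie in $\gr H$.
\end{proof}

The absence of cycles can be certified by repeated separation.

\begin{lemma}\label{lem:flag}
Let $\calE$ be a finite-dimensional space of real functions on a set $Z$. Suppose that no nonempty finite family of points $z_j\in Z$ and weights $w_j>0$ satisfies $\sum w_jf(z_j)=0$ for all $f\in\calE$. Then there are $f_1,\dots,f_r\in\calE$ such that, with $Z_0=Z$ and $Z_i=\{z\in Z_{i-1}\mid f_i(z)=0\}$, we have $f_i\geq0$ on $Z_{i-1}$ for each $i$, and $Z_r=\varnothing$.
\end{lemma}
\begin{proof}
We use induction on $\dim\calE$. If $Z$ is empty, take $r=0$. Otherwise the convex hull of the evaluation functionals is a nonempty convex subset of the dual of $\calE$ that does not contain $0$. Separating it from $0$ gives a nonzero $f_1\in\calE$ with $f_1\geq0$ on $Z$. The restrictions of the functions in $\calE$ to $Z_1$ form a space of smaller dimension that satisfies the same hypothesis.
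\end{proof}

Suppose that $H$ has no $d$-cycle. Applying the lemma to $Z=\gr H\setminus\{0\}$ gives $p_1,\dots,p_r\in\calP_d$ and sets $G_i$ such that
\begin{equation}\label{eq:flag}
G_0=\gr H,\qquad \Delta p_i\geq0\text{ on }G_{i-1},\qquad G_i=\{z\in G_{i-1}\mid\Delta p_i(z)=0\},\qquad G_r=\{0\}.
\end{equation}

\begin{lemma}\label{lem:twosided}
Let $H$ be closed and convex, with no neutral mode. Then its only bounded two-sided trajectory is zero, and every bounded trajectory converges to $0$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:mode} we have \eqref{eq:flag}, and the sets $G_i$ are closed. We show by downward induction on $i$ that a bounded two-sided trajectory with all transitions in $G_i$ is zero. This is clear for $i=r$. Assume it for $i$, and let $(x_k)$ be bounded with all transitions in $G_{i-1}$.

The sequence $p_i(x_k)$ is bounded and nonincreasing, so $\Delta p_i(x_k,x_{k+1})\to0$ as $|k|\to\infty$. Suppose that $x_{k_j}\to\xi$ with $|k_j|\to\infty$. Shifting time by $k_j$ and passing to a limit gives a bounded two-sided trajectory through $\xi$ with all transitions in $G_i$. Hence $\xi=0$. It follows that $x_k\to0$ as $|k|\to\infty$, so the monotone sequence $p_i(x_k)$ is identically zero. All transitions of $(x_k)$ therefore lie in $G_i$, and $(x_k)$ is zero.

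For the last claim, the same shifting argument shows that every cluster point of a bounded trajectory lies on a bounded two-sided trajectory.
\end{proof}

For cones, this yields an estimate that also covers approximate trajectories.

\begin{lemma}\label{lem:iss}
Let $K$ be a closed convex process with no neutral mode. There is $c\geq1$ such that every bounded sequence $(x_k)_{k\geq0}$ in $\R^n$ satisfies
\[ \sup_k\norm{x_k}\leq c\Big(\norm{x_0}+\sup_k\dist\big((x_k,x_{k+1}),\gr K\big)\Big). \]
\end{lemma}
\begin{proof}
Otherwise, by scaling, there are sequences with $\sup_k\norm{x_k}=1$ for which the expression in parentheses tends to zero. Extend each of them by zero to negative times. The only additional error is at the transition $(0,x_0)$, and it is at most $\norm{x_0}$. Now shift each sequence so that its entry at time $0$ has norm at least $1/2$, and pass to a limit. The result is a nonzero bounded two-sided trajectory, which contradicts Lemma~\ref{lem:twosided}.
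\end{proof}

\section{Lyapunov functions}\label{sec:lyap}

We call $V:\R^n\to\R$ \emph{positive definite} if $V(0)=0$ and $V(x)>0$ for $x\neq0$. The first of the following notions is \cite[Definition 8]{EC:20}. The other two follow the same principle of requiring decrease on feasible transitions only.

\begin{definition}\label{def:lyap}
A \emph{strong Lyapunov function} for a convex process $H$ is a closed convex function $V:\R^n\to[0,\infty]$, positively homogeneous of degree $2$, for which there are $0<\alpha\leq\beta<\infty$ and $\gamma\in(0,1)$ such that
\begin{align}
\alpha\norm{x}^2\leq V(x)&\leq\beta\norm{x}^2 &&\forall x\in\calF(H),\label{eq:bounds}\\
V(y)&\leq\gamma V(x) &&\forall(x,y)\in\gr\HF.\label{eq:decrease}
\end{align}
For a general map $H$, a \emph{convex Lyapunov function} is a positive definite convex function $V:\R^n\to\R$ that satisfies \eqref{eq:decrease} for some $\gamma\in(0,1)$. It is \emph{quadratic} if $V(x)=x^\top Px$ with $P\succ0$. A \emph{polynomial Lyapunov function} is a positive definite polynomial $V$ such that, for some $c>0$ and $m\geq1$,
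\[ V(y)\leq V(x)-c\norm{x}^m\qquad\forall(x,y)\in\gr\HF. \]
\end{definition}

Each of these functions certifies strong stability. A quadratic Lyapunov function for a convex process is a strong Lyapunov function. The sublevel sets $\{V\leq t\}$, $t>0$, of a convex Lyapunov function are compact neighborhoods of the origin that shrink to it. Such a function therefore also implies stability in the sense of Lyapunov, and convergence that is uniform over bounded sets of initial states.

The restriction to $\gr\HF$ cannot be dropped from a converse theorem, by \cite[Example 10]{EC:20}. The following examples explain our other hypotheses. The first concerns convexity and closedness.

\begin{example}
Let $H(x)=\{-2\max(x,0)\}$ on $\R$. Its graph is a closed cone consisting of two rays, and every trajectory vanishes after two steps. The lowest order term of a positive definite polynomial $V$ is $ax^{2j}$ with $a>0$, so $V(-2x)>V(x)$ for small $x>0$. Hence there is no polynomial Lyapunov function.

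Next, define a convex process on $\R^2$ by $H(a,b)=\{0\}\times\R$ for $a>0$, $H(0,b)=\{(0,0)\}$, and $H(a,b)=\varnothing$ for $a<0$. It is not closed. Again every trajectory vanishes after two steps. Since $\HF(1,0)$ is unbounded, there is no strong Lyapunov function.
\end{example}

The second example shows that for general convex graphs the degree cannot be bounded in terms of $n$, and that polynomials need not suffice if the graph is not semialgebraic.

\begin{example}\label{ex:degree}
Let $m\geq2$ be an integer. Define $H$ on $\R^2$ by
\[ H(a,b)=[0,a-a^m]\times[-a,a]\quad\text{if } 0\leq a\leq1,\ |b|\leq1, \]
and $H(a,b)=\varnothing$ otherwise. This map is compact, convex, semialgebraic and strongly stable, and $\HF=H$. A polynomial Lyapunov function satisfies $V(a-a^m,sa)\leq V(a,ta)$ for all $a\in[0,1]$ and $s,t\in[-1,1]$. Taking first $t=0$ and then $s=0$ shows that $V(a,sa)-V(a,0)=O(a^m)$ as $a\downarrow0$. The homogeneous components of $V(a,b)-V(a,0)$ of degree less than $m$ thus vanish on an open cone, and hence everywhere. Since $V(0,1)>0$, it follows that $\deg V\geq m$.

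If $a^m$ is replaced by the convex function $ae^{-1/a}$, extended by $0$ at $a=0$, then this argument applies for every $m$. In that case there is no polynomial Lyapunov function.
\end{example}

We will obtain convex Lyapunov functions from a discounted version of the required supply of Willems \cite{Willems:72}. Given a convex set $R\subseteq\R^n\times\R^n$ containing $0$ and a number $\mu\in(0,1)$, put
\begin{equation}\label{eq:N}
N(\xi)=\inf\sum_{j\geq0}\mu^j\norm{x_j-y_{j+1}},\qquad x_0=\xi,
\end{equation}
where the infimum is over all sequences $(x_j,y_j)_{j\geq1}$ in $R$ with finitely many nonzero terms. The sum is jointly convex in $\xi$ and the sequence. Hence $N$ is convex, and it is positively homogeneous if $R$ is a cone. Clearly $0\leq N(\xi)\leq\norm{\xi}$. Separating the first term gives
\begin{equation}\label{eq:bellman}
N(\xi)=\inf_{(x,y)\in R}\big\{\norm{\xi-y}+\mu N(x)\big\}.
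\end{equation}
In particular $N(y)\leq\mu N(x)$ for all $(x,y)\in R$. What has to be proved in each application is that $N$ is positive definite.

\section{Duality and quadratic Lyapunov functions}\label{sec:quad}

We begin with a duality statement. It is a form of norm duality for convex processes \cite{Borwein:86}, and is closely related to \cite[Theorem 2.4]{Goebel:13} and \cite[Theorem 12]{EC:20}. Because we dualize $\HF$ rather than $H$, no side condition is needed.

\begin{lemma}\label{lem:dual}
Let $V$ be a strong Lyapunov function with constant $\gamma$ for a convex process $H$, and write $\calF=\calF(H)$. Let $q\in\R^n$ and $t\geq0$ satisfy $\ip{q}{x}\leq t\sqrt{V(x)}$ for all $x\in\calF$. Then there is $p\in(\HF)^-(q)\cap(\calF-\calF)$ such that $\ip{p}{x}\leq t\sqrt{\gamma V(x)}$ for all $x\in\calF$.
\end{lemma}
\begin{proof}
For $x\in\calF$, put $g(x)=\sup\{\ip{q}{y}\mid y\in\HF(x)\}$ and $f(x)=t\sqrt{\gamma V(x)}$. The function $g$ is concave because $\gr\HF$ is convex. The function $f$ is convex because $\sqrt V$ is the gauge of a convex set. Since $\dom\HF=\calF$, inequality \eqref{eq:decrease} gives $-\infty<g\leq f<\infty$ on $\calF$. Moreover $f(0)=g(0)=0$.

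By Fenchel's theorem \cite[Theorem 31.1]{Rockafellar:70}, an affine function lies between a proper concave function and a proper convex majorant whenever the relative interiors of their domains meet. Here both domains equal $\calF$. The affine function vanishes at $0$, so there is $p$ with $g(x)\leq\ip{p}{x}\leq f(x)$ on $\calF$. The first inequality says that $p\in(\HF)^-(q)$. Both inequalities are preserved when $p$ is projected orthogonally onto the subspace $\calF-\calF$.
\end{proof}

In terms of the conjugate $W=(V|_{\calF})^\star$ used in \cite{EC:20}, the lemma says that every $q$ has a dual successor $p$ with $W(p)\leq\gamma W(q)$. For a linear system, a quadratic Lyapunov function is obtained by summing the squares of the linear functionals along dual trajectories. For a convex process, a dual trajectory gives only one-sided inequalities, which cannot be squared. We overcome this by using two dual trajectories with opposite initial states. Their difference evolves as in a linear system, up to an error that is controlled by their sum.

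\begin{theorem}\label{thm:quad}
Let $H$ be a convex process that has a strong Lyapunov function with constants $\alpha,\beta,\gamma$. For every $\eta>0$ there is a matrix $P\succeq I$ such that
\begin{align*}
y^\top Py&\leq(1+\eta)^2\gamma\;x^\top Px &&\forall(x,y)\in\gr\HF,\\
x^\top Px&\leq n\,(1+\eta^{-1})^2\,\frac{\beta}{\alpha}\,\norm{x}^2 &&\forall x\in\calF(H).
\end{align*}
\end{theorem}
\begin{proof}
Write $\calF=\calF(H)$ and $\kappa=\sqrt{\beta/\alpha}$, and fix a unit vector $e$. On $\calF$ we have $\pm\ip{e}{x}\leq\sqrt{V(x)/\alpha}$. Repeated use of Lemma~\ref{lem:dual} gives two trajectories $(q_k^+)$ and $(q_k^-)$ of $(\HF)^-$ such that $q_0^\pm=\pm e$, $q_k^\pm\in\calF-\calF$ for $k\geq1$, and
\[ \ip{q_k^\pm}{x}\leq\kappa\gamma^{k/2}\norm{x}\qquad\forall x\in\calF. \]
Define the linear functionals
\[ a_k(x)=\tfrac12\ip{q_k^+-q_k^-}{x},\qquad b_k(x)=\tfrac12\ip{q_k^++q_k^-}{x}. \]
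Then $a_0(x)=\ip{e}{x}$, $b_0=0$, and
\begin{equation}\label{eq:absize}
|a_k(x)|+b_k(x)\leq\kappa\gamma^{k/2}\norm{x}\qquad\forall x\in\calF.
\end{equation}

Let $(x,y)\in\gr\HF$. By the definition of the dual, $b_k(y)\pm a_k(y)\leq b_{k+1}(x)\pm a_{k+1}(x)$ for both signs. Equivalently,
\begin{equation}\label{eq:ab}
|a_k(y)-a_{k+1}(x)|\leq b_{k+1}(x)-b_k(y).
\end{equation}
Every $x\in\calF$ has a successor $y\in\calF$, and $b_0=0$. So \eqref{eq:ab} and induction show that $b_k\geq0$ on $\calF$ for all $k$. Since $(s-t)^2\leq s^2-t^2$ whenever $s\geq t\geq0$, we obtain
\begin{align*}
a_k(y)^2&\leq(1+\eta)\,a_{k+1}(x)^2+(1+\eta^{-1})\big(a_k(y)-a_{k+1}(x)\big)^2\\
&\leq(1+\eta)\,a_{k+1}(x)^2+(1+\eta^{-1})\big(b_{k+1}(x)^2-b_k(y)^2\big).
\end{align*}
The positive semidefinite forms $Q_k=a_k^2+(1+\eta^{-1})b_k^2$ therefore satisfy
\begin{equation}\label{eq:Qk}
Q_k(y)\leq(1+\eta)\,Q_{k+1}(x)\qquad\forall(x,y)\in\gr\HF.
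\end{equation}

Now put
\[ Q=\sum_{k\geq0}\big((1+\eta)\gamma\big)^{-k}Q_k. \]
For $x\in\calF$, inequality \eqref{eq:absize} and $b_k(x)\geq0$ give
\[ Q(x)\leq(1+\eta^{-1})\,\kappa^2\norm{x}^2\sum_{k\geq0}(1+\eta)^{-k}=(1+\eta^{-1})^2\kappa^2\norm{x}^2. \]
As $Q_k(x-x')\leq2Q_k(x)+2Q_k(x')$, the series also converges on $\calF-\calF$. For $k\geq1$ the value $Q_k(x)$ depends only on the orthogonal projection of $x$ onto this subspace. Hence $Q$ is a quadratic form on $\R^n$. It satisfies $Q(x)\geq Q_0(x)=\ip{e}{x}^2$ everywhere, and \eqref{eq:Qk} gives $Q(y)\leq(1+\eta)^2\gamma\,Q(x)$ on $\gr\HF$. The sum of these forms over the vectors $e$ of an orthonormal basis is the required form $x^\top Px$.
\end{proof}

It remains to produce a strong Lyapunov function in the first place. We do this for the bounded trajectories of a process, and state the outcome in a form that tolerates perturbations.

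\begin{lemma}\label{lem:robust}
Let $K$ be a closed convex process with no neutral mode. There are $P\succ0$, $\theta\in(0,1)$ and $\varepsilon>0$ with the following property. If $b\geq0$ and $(x_k)_{k\geq0}$ is a bounded sequence whose pairs $z_k=(x_k,x_{k+1})$ satisfy
\begin{equation}\label{eq:near}
\dist(z_k,\gr K)\leq\varepsilon\norm{z_k}+b\qquad\forall k\geq0,
\end{equation}
then $\norm{x_{k+1}}_P\leq\theta\norm{x_k}_P+b/\varepsilon$ for all $k\geq0$.
\end{lemma}
\begin{proof}
Let $R$ be the convex cone of first transitions of bounded trajectories of $K$. Take $c$ from Lemma~\ref{lem:iss}, set $\mu=1-1/(2c)\geq1/2$, and define $N$ by \eqref{eq:N}. We first prove that
\begin{equation}\label{eq:Nlower}
\norm{\xi}\leq(1+4c)\,N(\xi)\qquad\forall\xi\in\R^n.
\end{equation}
Consider a sequence $(x_j,y_j)$ as in \eqref{eq:N}, let $E$ be the value of the sum, and choose $J\geq1$ with $x_J=0$. Form the sequence
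\[ \mu^Jx_J,\ \mu^{J-1}x_{J-1},\ \dots,\ \mu x_1,\ \mu y_1,\ \dots \]
which from $\mu x_1$ onward follows a bounded trajectory of $K$. This is possible because $\mu(x_1,y_1)\in R$. The sequence starts at $0$; let $M$ be the supremum of the norms of its entries. For $1\leq j<J$, the distance from $(\mu^{j+1}x_{j+1},\mu^jx_j)$ to $\gr K$ is at most
\[ \norm{\mu^jx_j-\mu^{j+1}y_{j+1}}\leq(1-\mu)\norm{\mu^jx_j}+\mu^{j+1}\norm{x_j-y_{j+1}}\leq(1-\mu)M+E. \]
Lemma~\ref{lem:iss} gives $M\leq M/2+cE$. Thus $\norm{y_1}\leq M/\mu\leq4cE$, and $\norm{\xi}\leq E+\norm{y_1}$ proves \eqref{eq:Nlower}.

It follows that $N^2$ is a strong Lyapunov function, with $\gamma=\mu^2$, for the convex process with graph $R$. Every transition of this process is feasible. Apply Theorem~\ref{thm:quad} with $\eta$ so small that $\theta_0:=(1+\eta)\mu<1$. This gives $P\succ0$ such that every bounded trajectory of $K$ satisfies
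\begin{equation}\label{eq:exact}
\norm{x_1}_P\leq\theta_0\norm{x_0}_P.
\end{equation}

Fix $\theta\in(\theta_0,1)$. By shifting time, it suffices to find $\varepsilon$ for which the conclusion holds at $k=0$. Suppose there is none. Then for each $j\geq1$ there are $b_j\geq0$ and a bounded sequence $(x^j_k)$ that satisfies \eqref{eq:near} with $\varepsilon=1/j$ and $b=b_j$, while
\[ \norm{x_1^j}_P>\theta\norm{x_0^j}_P+jb_j. \]
Scale the sequence and $b_j$ so that $\sup_k\norm{x^j_k}=1$. Then $b_j\to0$, so the distances in \eqref{eq:near} tend to zero uniformly in $k$. Lemma~\ref{lem:iss} yields $\liminf_j\norm{x_0^j}\geq1/c$. Passing to a limit, we find a bounded trajectory with $x_0\neq0$ and $\norm{x_1}_P\geq\theta\norm{x_0}_P$. This contradicts \eqref{eq:exact}.
\end{proof}

We can now prove Lyapunov's theorem for convex processes.

\begin{theorem}\label{thm:main}
For a closed convex process $H$, the following are equivalent:
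\begin{enumerate}[(i)]
\item $H$ is strongly stable;
\item $H$ has a strong Lyapunov function;
\item $H$ has a quadratic Lyapunov function;
\item $H(0)\cap\cl\calF(H)=\{0\}$ and $\rho(H)<1$.
\end{enumerate}
In this case the infimum of the constants $\gamma$ in \eqref{eq:decrease} equals $\rho(H)^2$, whether it is taken over all strong Lyapunov functions or over the quadratic ones.
\end{theorem}
\begin{proof}
If (i) holds, then $H$ has no neutral mode and all its trajectories are bounded. Lemma~\ref{lem:robust} with $K=H$ and $b=0$ gives (iii). Clearly (iii) implies (ii).

Assume (ii). Every trajectory satisfies $\norm{x_k}^2\leq(\beta/\alpha)\gamma^k\norm{x_0}^2$. Hence $\calF(H)$ is closed and $H(0)\cap\calF(H)=\{0\}$. Applying the same bound to the real and imaginary parts of $\lambda^kv$, for $\lambda\in\sigma(H)$, gives $\rho(H)^2\leq\gamma$. This proves (iv).

Assume (iv). There is $C$ with $\norm{y}\leq C\norm{x}$ on $\gr\HF$, since otherwise a limit of normalized transitions would give a unit vector in $H(0)\cap\cl\calF(H)$. So for any trajectory, $r=\limsup_k\norm{x_k}^{1/k}$ is finite. Suppose that $r>\rho(H)$. The closed convex process $K(x)=r^{-1}H(x)$ has spectrum $r^{-1}\sigma(H)$, and therefore no neutral mode. Take $P,\theta,\varepsilon$ from Lemma~\ref{lem:robust} for $K$, and choose $s>r$ with $s/r-1\leq\varepsilon$ and $s\theta<r$. The sequence $u_k=s^{-k}x_k$ is bounded, and $(u_k,(s/r)u_{k+1})\in\gr K$. It thus satisfies \eqref{eq:near} with $b=0$. Consequently $\norm{x_k}_P\leq(s\theta)^k\norm{x_0}_P$, which contradicts the definition of $r$. We conclude that $r\leq\rho(H)<1$, and (i) follows.

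We have already seen that $\gamma\geq\rho(H)^2$ for every strong Lyapunov function. Conversely, let $\rho(H)<r<1$. The process $r^{-1}H$ has the same feasible set as $H$ and satisfies (iv). It therefore has a quadratic Lyapunov function, and this function satisfies \eqref{eq:decrease} for $H$ with $\gamma=r^2$.
\end{proof}

It was noted in \cite{EC:20} that $H(0)\cap\calF(H)=\{0\}$ is necessary for (ii). This weaker condition cannot be used in (iv).

\begin{example}
Let $\gr H=\{((a,b),(b,c))\mid a,b,c\geq0,\ ac\geq2b^2\}$, which is a closed convex cone containing no line. A point $(0,c)$ with $c>0$ is not in $\dom H$, so $H(0)\cap\calF(H)=\{0\}$. If $(b,c)=\lambda(a,b)$ with $(a,b)\neq0$, then $a>0$ and $\lambda^2a^2\geq2\lambda^2a^2$. Hence $\rho(H)=0$. However, $x_k=(2^{k^2},2^{(k+1)^2})$ is an unbounded trajectory.
\end{example}

Lemma~\ref{lem:robust} also gives a version of Lyapunov's indirect method for constrained nonlinear systems. It needs no constraint qualification.

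\begin{cor}
Let $\Phi:\R^n\rightrightarrows\R^n$, and let $K$ be a closed convex process whose spectrum does not meet $\T$. Suppose that $\dist(z,\gr K)=o(\norm{z})$ as $z\to0$ in $\gr\Phi$. Then there are $P\succ0$, $\theta\in(0,1)$ and a neighborhood of the origin such that every trajectory of $\Phi$ that stays in this neighborhood satisfies $\norm{x_{k+1}}_P\leq\theta\norm{x_k}_P$ for all $k$.
\end{cor}
\begin{proof}
If the neighborhood is small enough, such a trajectory satisfies \eqref{eq:near} with $b=0$.
\end{proof}

\section{Polynomial Lyapunov functions}\label{sec:poly}

We will use the \L{}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR:98}: if $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|f|\geq c|g|^m$ for some $c>0$ and some integer $m\geq1$.

Our next theorem does not assume convexity. To state it, let $\phi_d(x)$ be the vector of all monomials of degrees $1,\dots,d$ in $x$, and define the convex map $H_d$ by
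\[ \gr H_d=\conv\big\{(\phi_d(x),\phi_d(y))\mid(x,y)\in\gr H\big\}. \]

\begin{theorem}\label{thm:poly}
Let $H$ be compact and semialgebraic, with $0\in H(0)$. The following are equivalent:
\begin{enumerate}[(i)]
\item there is a polynomial $p$ with $p(y)<p(x)$ for every nonzero $(x,y)\in\gr H$;
\item for some $d$, the map $H$ has no $d$-cycle.
\end{enumerate}
If $\im H\subseteq\dom H$, then they are also equivalent to each of the following:
\begin{enumerate}[(i)]\setcounter{enumi}{2}
\item $H$ has a polynomial Lyapunov function;
\item for some $d\geq2$, the convex map $H_d$ is strongly stable.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (i) implies (ii) for any $d\geq\deg p$. Assume (ii), and take $p_i$ and $G_i$ as in \eqref{eq:flag}. The sets $G_i$ are compact and semialgebraic. By downward induction we construct polynomials $u_i$ with $u_i(0)=0$ and $\Delta u_i>0$ on $G_i\setminus\{0\}$, starting from $u_r=0$.

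Given $u_i$, the function $\max(\Delta p_i,\Delta u_i)$ is positive on $G_{i-1}\setminus\{0\}$. Hence there are $c>0$ and $m\geq1$ with
\begin{equation}\label{eq:max}
\max\big(\Delta p_i(z),\Delta u_i(z)\big)\geq c\norm{z}^m\qquad\forall z\in G_{i-1}.
\end{equation}
Let $\nu\geq m$ be an odd integer. As $u_i(0)=0$ and $\gr H$ is bounded, there is $C>0$ with $|\Delta(u_i^\nu)(z)|\leq C\norm{z}^m$ on $\gr H$. Choose $0<\varepsilon<c/C$ and put
\[ u_{i-1}=p_i+\varepsilon u_i^\nu. \]
Let $z\in G_{i-1}\setminus\{0\}$. If $\Delta u_i(z)>0$, then $\Delta(u_i^\nu)(z)>0$ because $\nu$ is odd, and $\Delta p_i(z)\geq0$. Otherwise \eqref{eq:max} gives $\Delta p_i(z)\geq c\norm{z}^m$, so that $\Delta u_{i-1}(z)\geq(c-\varepsilon C)\norm{z}^m$. In both cases $\Delta u_{i-1}(z)>0$. Taking $p=u_0$ proves (i).

From now on let $\im H\subseteq\dom H$, so that $\HF=H$. Assume (i), with $p(0)=0$. Then $\Delta p(z)\geq c\norm{z}^m$ on $\gr H$ for some $c>0$ and $m\geq1$. Summing along a trajectory shows that it converges to $0$ and that $p(x_0)\geq0$. Hence $p(x)\geq p(y)\geq0$ on $\gr H$, and
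\begin{equation}\label{eq:square}
\Delta(p^2)(z)\geq\big(\Delta p(z)\big)^2\geq c^2\norm{z}^{2m}.
\end{equation}
Therefore $p(x)^2+\frac12c^2\norm{x}^{2m}$ is a polynomial Lyapunov function, which proves (iii).

Assume (iii), and write the Lyapunov function as $V=\ell\circ\phi_d$ with $\ell$ linear and $d\geq2$. Since $V$ is positive definite, $H(0)=\{0\}$, and so $\Delta V>0$ on $\gr H\setminus\{0\}$. Taking convex combinations, we see that $\Delta\ell$ is positive on the compact set $\gr H_d$ except at $0$. Along a trajectory of $H_d$ the values of $\Delta\ell$ are summable, so the trajectory converges to $0$. This proves (iv).

Finally, let $d\geq2$ and consider a $d$-cycle whose weights have sum $1$. The point $\xi=\sum w_j\phi_d(x_j)=\sum w_j\phi_d(y_j)$ satisfies $\xi\in H_d(\xi)$. It is nonzero because $\sum w_j\norm{x_j}^2=\sum w_j\norm{y_j}^2>0$. Thus (iv) implies (ii).
\end{proof}

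The equivalence of (i) and (ii) fails if the degree of $p$ is required to be at most $d$, so it is not just a separation theorem. Indeed, the semialgebraic maps of Example~\ref{ex:degree} have no $2$-cycle, by Lemma~\ref{lem:mode}, and the argument given there shows that any $p$ as in (i) has degree at least $m$.

We now combine the results so far into a global converse theorem for convex graphs, which may be unbounded.

\begin{theorem}\label{thm:convex}
Let $H$ be closed and convex, with $0\in H(0)$. Then $H$ is strongly stable if and only if it has a convex Lyapunov function. In this case $\calF(H)$ is closed, and:
\begin{enumerate}[(a)]
\item if $H$ is semialgebraic, then it has a polynomial Lyapunov function of the form $p(x)^2+(x^\top Px)^\nu$ with $P\succ0$;
\item if $H$ is polyhedral, then it has a quadratic Lyapunov function.
\end{enumerate}
\end{theorem}
\begin{proof}
We noted after Definition~\ref{def:lyap} that a convex Lyapunov function implies strong stability. Assume that $H$ is strongly stable, so that it has no neutral mode.

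We first control the dynamics far from the origin. Let $K$ be the closed convex process whose graph is the recession cone of $\gr H$. Since $0\in\gr H$, we have $\gr K\subseteq\gr H$, and so $K$ has no neutral mode. Take $P,\theta,\varepsilon$ from Lemma~\ref{lem:robust}. If $z_j\in\gr H$ and $\norm{z_j}\to\infty$, then all cluster points of $z_j/\norm{z_j}$ lie in $\gr K$ \cite[Theorem 8.2]{Rockafellar:70}. Hence there is $b\geq0$ with $\dist(z,\gr K)\leq\varepsilon\norm{z}+b$ on $\gr H$. All trajectories of $H$ are bounded, so the lemma gives $\norm{y}_P\leq\theta\norm{x}_P+b/\varepsilon$ on $\gr\HF$.

Change coordinates linearly so that the Euclidean norm becomes a small multiple of $\norm{\cdot}_P$. We may then assume that $\norm{y}\leq\theta\norm{x}+(1-\theta)/8$ on $\gr\HF$. With $\mu=(1+\theta)/2$, this gives
\begin{equation}\label{eq:outer}
\norm{y}\leq\mu\max\big(\norm{x},\tfrac14\big)\qquad\forall(x,y)\in\gr\HF.
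\end{equation}
In particular, the trajectories starting in a bounded set are uniformly bounded. Hence $\calF(H)$ and $\gr\HF$ are closed.

Next, define $N$ by \eqref{eq:N} with $R=\gr\HF$ and this $\mu$. It is finite and convex, hence continuous. The function $g(x)=\max(\norm{x}-\frac14,0)$ is $1$-Lipschitz, and \eqref{eq:outer} gives $g(y)\leq\mu g(x)$ on $R$. For a sequence as in \eqref{eq:N} we thus have $g(x_j)\leq\norm{x_j-y_{j+1}}+\mu g(x_{j+1})$. Iterating this inequality and using $g(0)=0$ shows that $N\geq g$.

Suppose that $N(\xi)=0$. By \eqref{eq:bellman} there are $(x^j,y^j)\in R$ with $y^j\to\xi$ and $N(x^j)\to0$. The $x^j$ are bounded because $N\geq g$. Since $R$ is closed, there is $x$ with $(x,\xi)\in R$ and $N(x)=0$. Repeating this step gives an infinite sequence of predecessors of $\xi$, all of norm at most $\frac14$. Also $\xi\in\calF(H)$, so $\xi$ lies on a bounded two-sided trajectory. By Lemma~\ref{lem:twosided}, $\xi=0$. Hence $N$ is a convex Lyapunov function.

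For (a), consider $G=\{(x,y)\in\gr H\mid\norm{x}\leq2,\ \norm{y}\leq2\}$. This is the graph of a compact convex semialgebraic map with no neutral mode. By Lemma~\ref{lem:mode}, Theorem~\ref{thm:poly} and the \L{}ojasiewicz inequality, there is a polynomial $p$ with $p(0)=0$ and $\Delta p(z)\geq c\norm{z}^m$ on $G$, where $c>0$ and $m\geq1$. Let $z=(x,y)\in\gr\HF$. If $\norm{x}\leq2$, then a trajectory that begins with $z$ has all its transitions in $G$, by \eqref{eq:outer}, and converges to $0$. Hence $p(x)\geq p(y)\geq0$, and \eqref{eq:square} holds for $z$.

Put $V(x)=p(x)^2+\norm{x}^{2\nu}$ for an integer $\nu>m$. Let $e=\deg p$, and choose $C$ such that $p(y)^2\leq C\max(\norm{y},1)^{2e}$ for all $y$. Using \eqref{eq:outer} we obtain
\[ \Delta V(z)\geq\begin{cases}
\big(c^2-4^{-2(\nu-m)}\big)\norm{z}^{2m} & \text{if }\norm{x}\leq\frac14,\\[2pt]
c^2\norm{z}^{2m} & \text{if }\frac14\leq\norm{x}\leq2,\\[2pt]
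(1-\mu)\norm{x}^{2\nu}-C\norm{x}^{2e} & \text{if }\norm{x}\geq2.
\end{cases} \]
For $\nu$ large enough, each of these is at least $\frac12c^2\norm{x}^{2m}$ on its region. Undoing the change of coordinates proves (a).

For (b), let $T$ be the process whose graph is the cone generated by $\gr H$. As $\gr H$ is a polyhedron containing $0$, this cone is closed and coincides with $\gr H$ near $0$. A neutral mode of $T$ could be scaled down to one of $H$, so $T$ has none. Every trajectory of $H$ is a bounded trajectory of $T$. Lemma~\ref{lem:robust}, applied to $T$ with $b=0$, now gives (b).
\end{proof}

\begin{remark}
Let $H$ be compact, convex and semialgebraic. By Lemma~\ref{lem:twosided}, it is strongly stable if and only if it has no neutral mode. This is a first order statement over the reals, so it is decidable when the graph is given by polynomials with rational coefficients. Moreover, Lemma~\ref{lem:mode} and Theorem~\ref{thm:poly} then give a polynomial that decreases on all nonzero transitions. This certificate can be checked without computing $\calF(H)$.
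\end{remark}

We finish with the differential inclusion $\dot x\in H(x)$, whose \emph{solutions} are the locally absolutely continuous functions on $[0,\infty)$ that satisfy it almost everywhere. Put $Dp(x,y)=-\ip{\nabla p(x)}{y}$. A \emph{differential $d$-cycle} is a nonempty finite family of points $z_j=(x_j,y_j)\in\gr H$ with $x_j\neq0$, and weights $w_j>0$, such that $\sum w_jDp(z_j)=0$ for all $p\in\calP_d$. The proof of Theorem~\ref{thm:poly} needs a modification here, because $D(u^\nu)$ vanishes wherever $u$ does.

\begin{theorem}\label{thm:ct}
Let $H$ be compact and semialgebraic, with $0\in H(0)$. The following are equivalent:
\begin{enumerate}[(i)]
\item there is a polynomial $p$ with $\ip{\nabla p(x)}{y}<0$ for all $(x,y)\in\gr H$ with $x\neq0$;
\item for some $d$, the map $H$ has no differential $d$-cycle.
\end{enumerate}
If $H$ is also convex, then $d=2$ suffices in (ii), and both statements are equivalent to the convergence of all solutions to $0$.
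\end{theorem}
\begin{proof}
Clearly (i) implies (ii). Assume (ii), and apply Lemma~\ref{lem:flag} to $Z=\{(x,y)\in\gr H\mid x\neq0\}$. This gives sets $Z_i$ and polynomials $p_i\in\calP_d$ with $f_i=Dp_i$. Starting from $u_r=0$, we construct polynomials $u_i$ with $u_i(0)=0$ and $Du_i>0$ on $Z_i$.

Given $u=u_i$, the function $\max(Dp_i,Du)$ is positive on $Z_{i-1}$. The closure of $Z_{i-1}$ is compact and semialgebraic, and its additional points have $x=0$. Hence there are $c>0$ and $m\geq1$ with
\begin{equation}\label{eq:maxct}
\max(Dp_i,Du)\geq c\norm{x}^m\qquad\text{on }Z_{i-1}.
\end{equation}
Let $\nu>m$ be odd, let $l=(m+1)\nu$, and put $\tilde u=u^\nu+\delta u\norm{x}^{2l}$ with $\delta>0$. Since $\gr H$ is bounded, there is $C>0$, independent of $\delta$, such that
\[ D\tilde u\geq\big(\nu u^{\nu-1}+\delta\norm{x}^{2l}\big)Du-\delta C\,|u|\,\norm{x}^{2l-1}\qquad\text{on }Z. \]
Consider a point of $Z$ at which $Du\geq c\norm{x}^m$. If $C|u|<c\norm{x}^{m+1}$, then the subtracted term is smaller than $\delta\norm{x}^{2l}Du$, and so $D\tilde u>0$. Otherwise
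\[ \nu u^{\nu-1}Du\geq c\,(c/C)^{\nu-1}\norm{x}^{l-1}, \]
and this exceeds the subtracted term if $\delta$ is small enough, uniformly on the bounded set $Z$. Fix such a $\delta$. Then $D\tilde u>0$ at every point of $Z$ where $Du\geq c\norm{x}^m$.

At all other points of $Z_{i-1}$ we have $Dp_i\geq c\norm{x}^m$, by \eqref{eq:maxct}. Also $|D\tilde u|\leq C'\norm{x}^m$ on $Z$ for some $C'>0$, because $\tilde u$ vanishes to order at least $m+1$ at the origin. So $u_{i-1}=p_i+\varepsilon\tilde u$ has the required property when $0<\varepsilon<c/C'$. Taking $p=u_0$ proves (i).

If (i) holds, then the \L{}ojasiewicz inequality shows that some power of $\norm{x(t)}$ is integrable along each solution. Solutions are Lipschitz, so they converge to $0$. It remains to show that if $H$ is convex, then a differential $2$-cycle yields a solution that does not converge to $0$.

Normalize the weights, so that $\sum w_jz_j=(\bar x,0)\in\gr H$. If $\bar x\neq0$, it is a nonzero constant solution. Otherwise, as in the proof of Lemma~\ref{lem:mode}, $\gr H$ contains a neighborhood of $0$ in the span of the $z_j$. With $X$ and $Y$ as in that proof, we now have $X\neq0$ and $XY^\top+YX^\top=0$. Hence $X+Y=(X-Y)U$ with $U$ orthogonal. Take an eigenvector $v$ of $U$ with $Xv\neq0$ and eigenvalue $\lambda\in\T$. Then $(1+\lambda)Yv=(\lambda-1)Xv$. So $\lambda\neq-1$ and $Yv=sXv$, where $s=(\lambda-1)/(\lambda+1)$ has real part zero. For small $v$, the real and imaginary parts of $e^{st}Xv$ are solutions, and they do not both converge to $0$.
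\end{proof}

\begin{cor}
Let the origin be an asymptotically stable equilibrium of a polynomial vector field $f$. The following are equivalent:
\begin{enumerate}[(i)]
\item there is a polynomial $V$ with $V(0)=0$ such that $V>0$ and $\ip{\nabla V}{f}<0$ on a punctured neighborhood of the origin;
\item there are $d$ and $r>0$ such that the restriction of $f$ to the ball $\norm{x}\leq r$ has no differential $d$-cycle.
\end{enumerate}
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:ct} to the restriction, and normalize $p(0)=0$. Solutions that start close enough to the origin stay in the ball and converge to $0$, while $p$ decreases strictly along the nonzero ones. Hence $p>0$ on a punctured neighborhood of the origin.
\end{proof}

In contrast, the existence of quadratic Lyapunov functions for closed convex processes does not carry over to continuous time.

\begin{example}
Let $\gr H=\{(x,y)\in\R^2\times\R^2\mid x_1\geq0,\ y_1\leq-x_1-|y_2+x_2|\}$. Along every solution, $x_1+|x_2|$ decays at least as fast as $e^{-t}$. For $a>0$ and $s\geq0$, there are solutions that leave the state $(a,\pm1)$ with velocity $(-a-s,\pm(s-1))$. Suppose that $x^\top Px$, with $P$ symmetric, is nonincreasing along all solutions. Letting $s\to\infty$ and then $a\to0$ gives $P_{22}\leq P_{12}$ and $P_{22}\leq-P_{12}$. Hence $P$ is not positive definite.
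\end{example}

\section{Conclusions}\label{sec:conc}

We have shown that the strong Lyapunov functions of \cite{EC:20} characterize strong stability of closed convex processes without any condition on the domain. As for linear difference equations, quadratic functions suffice and the optimal rate is a spectral radius. Strongly stable difference inclusions with a closed convex graph have convex Lyapunov functions, polynomial ones in the semialgebraic case, and quadratic ones in the polyhedral case. Convexity is also relevant to systems that are not convex: a compact semialgebraic difference inclusion that maps its domain into itself has a polynomial Lyapunov function exactly when one of its convex lifts $H_d$, $d\geq2$, is strongly stable. We have not determined whether the factor $n$ in Theorem~\ref{thm:quad} is necessary, nor for which nonconvex systems the order $d$ can be bounded in advance.

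\end{document}
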